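# Better Solution Principle without Separation: Exact Comparison Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** The better solution principle (BSP) says that, of two solutions to a statistical optimization problem, the one with the smaller objective value is the more likely to be a good decision. The comparison theorem of Xiong (2014a) derives BSP from strong separation, under which every good decision beats every bad one. We replace this sufficient condition by an exact formula for the largest possible violation of BSP. We evaluate the formula for empirical risk minimization, when a good decision has excess risk at most $\delta_n$ and $\delta_n\to0$ at any rate. At and above the natural scale $1/n$, separation has probability tending to zero. BSP nevertheless holds for arbitrary statistics, on average over shrinking parameter neighborhoods, if and only if the global solution is efficient and the gradient covariance is a multiple of the Hessian. The same condition is necessary and sufficient for stochastic dominance between regular estimators at a fixed parameter. It also gives BSP for arbitrary statistics at almost every parameter, in logarithmic average over the sample size. Regular likelihoods always satisfy the condition.

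**KEY WORDS:** Excess risk; Information identity; Local asymptotic normality; M-estimation; Separation property; Stochastic dominance.

## 1 Introduction

Statistical procedures are often defined as minimizers, but a program returns only the best point it has found. Preferring that point to the others presumes that a smaller objective value signals a better decision. Xiong (2014a) named this presumption the *better solution principle* (BSP).

Let $\psi_n$ be an objective function computed from a sample $\mathbb X_n$. Call two statistics $(\xi_n,\eta_n)$ an *ordered pair* if $\psi_n(\xi_n)\le\psi_n(\eta_n)$ for every sample. Let $\mathfrak A$ and $\mathfrak B$ be sets of good and bad decisions. Xiong's Strong Comparison Theorem assumes that
$$P\Big(\sup_{\mathfrak A}\psi_n<\inf_{\mathfrak B}\psi_n\Big)\to1.\tag{1}$$
For ordered pairs that lie in $\mathfrak A\cup\mathfrak B$ with probability tending to one, it concludes that
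$$\liminf_{n\to\infty}\,[P(\xi_n\in\mathfrak A)-P(\eta_n\in\mathfrak A)]\ge0.\tag{2}$$
In estimation, (1) needs a gap between $\mathfrak A$ and $\mathfrak B$ that is large relative to the sampling error. It therefore cannot distinguish two $\sqrt n$-consistent estimators. Three other lines of work bear on such comparisons.

- *Margin conditions.* Xiong (2014b) proved separation for best subset regression. Guo, Zhu, and Fan (2020) obtained screening guarantees for all subsets that fit well enough relative to an identifiability margin. These results concern events of probability tending to one.
- *Efficiency theory.* The convolution theorem (Hájek 1970) and its almost everywhere version (van der Vaart 1998, Theorem 8.9) compare an efficient estimator with its competitors. They do not state an order between two inefficient ones.
- *Data-driven optimization.* Lam (2021) showed that the empirical minimizer is preferable to its regularized and robustified versions in second-order stochastic dominance. Elmachtoub et al. (2023) ordered the exact solutions of three formulations. Lam and Wang (2026) determined when side information improves the expected excess risk of the minimizer. These results do not order arbitrary suboptimal solutions by objective value.

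This paper removes the separation condition. Theorem 3.1 is a finite-sample identity that contains the implication from (1) to (2) and gives its converse. The main result, Theorem 3.2, computes the worst violation of BSP for regular empirical risks at every vanishing tolerance, and determines exactly when it is zero. Theorems 3.3 and 3.4 then give conclusions at a fixed parameter. To our knowledge, neither the limit nor the characterization has appeared before.

Section 2 gives examples that delimit what can be proved. Section 3 contains the comparison theorems. Sections 4 and 5 apply them to the likelihood and to other objective functions, and Section 6 is a discussion.

## 2 Examples where BSP holds and where it fails

The sample has law $P_\theta$, and $\mathfrak A_n(\theta)$ is the set of good decisions. The *gain* of an ordered pair is
$$g_n(\theta)=P_\theta(\xi_n\in\mathfrak A_n(\theta))-P_\theta(\eta_n\in\mathfrak A_n(\theta)).$$
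In this section $\psi_n$ is the negative log-likelihood of i.i.d. observations. Throughout, $\Phi$ is the standard normal distribution function.

**Example 2.1.** Let $X_i\sim N(\theta,1)$, and let $(\xi_n,\eta_n)$ be an ordered pair of translation equivariant estimators. Then $|\xi_n-\bar X|\le|\eta_n-\bar X|$. Both differences are functions of the residuals, so they are independent of $\bar X$. Conditioning on them gives
$$P_\theta(|\xi_n-\theta|\le t)\ge P_\theta(|\eta_n-\theta|\le t)\quad\text{for all }n,\ \theta,\ t.$$
This classical argument uses no separation. Our aim is to find how far its conclusion extends.

**Example 2.2.** Let $X_i$ be exponential with mean $\theta$, and put $\lambda(t)=t-1-\log t$. Up to a term free of $x$, $\psi_n(x)=n\lambda(\bar X/x)$. Fix $\delta>0$, and take the Kullback–Leibler ball $\mathfrak A(\theta)=\{x:\lambda(\theta/x)\le\delta\}$.

Let $a<1<b$ solve $\lambda=\delta$. Since $\lambda(1+t)<\lambda(1-t)$ for $0<t<1$, we can choose $1<\tau<(b-1)/(1-a)$. For large $n$, define $a_n<1<b_n$ by
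$$\lambda(a_n)=\delta-n^{-1/2},\qquad \lambda(b_n)=\delta-\tau n^{-1/2}.$$
Then $\xi_n=\bar X/b_n$ and $\eta_n=\bar X/a_n$ form an ordered pair. The first is good when $b_n/b\le\bar X/\theta\le b_n/a$, and the second when $a_n/b\le\bar X/\theta\le a_n/a$. The central limit theorem gives
$$g_n(\theta)\to\Phi\Big(\frac{\tau}{b-1}\Big)-\Phi\Big(\frac1{1-a}\Big)<0\quad\text{for every }\theta.$$
Thus BSP can fail at every fixed tolerance, even for equivariant estimators.

**Remark 2.1.** On the single event $\{\bar X\to\theta\}$ we have $\psi_n(x)-\psi_n(y)\to-\infty$ for all $x\in\mathfrak A(\theta)$ and $y\notin\mathfrak A(\theta)$. Example 2.2 therefore refutes the *weak* comparison theorem, Theorem 3.3 of Xiong (2014a), as stated. Replacing $\bar X$ in both estimators by $\exp(\lfloor n\log\bar X\rfloor/n)$ changes their objective values by $O(1)$ and leaves the limit unchanged. So Corollary 3.1 there, on countably valued statistics, fails too. The strong theorem is unaffected.

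**Example 2.3.** This is a Hodges-type construction. Let $X_i\sim N(\theta,1)$ and $\mathfrak A_n(\theta)=\{x:|x-\theta|\le n^{-1/2}\}$. Take $\xi_n=\bar X$. For $4^j\le n<4^{j+1}$, let $\eta_n$ be a point of $2^{3-j}\mathbb Z$ nearest to $\bar X$.

If the binary digits of $\theta$ in positions $j-2,\dots,j+1$ vanish, a grid point lies within $2^{-j-1}$ of $\theta$. That point is good, and $\eta_n$ equals it whenever $|\bar X-\theta|\le3/\sqrt n$. Hence $g_n(\theta)<-0.31$ for these $n$, while $g_n(\theta)<0.69$ always. Almost every $\theta$ has infinitely many runs of five zeros. Each run covers two consecutive values of $j$, hence at least $15/16$ of the sample sizes up to that stage. Consequently
$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}g_n(\theta)<-0.24\quad\text{for almost every }\theta.$$
For arbitrary statistics, even the global solution can violate (2), and arithmetic averaging over $n$ does not repair this.

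## 3 The comparison theorems

All spaces are standard Borel, and all given sets and maps are Borel. The sample may include an independent random seed whose law is free of $\theta$, so randomized algorithms are covered.

### 3.1 When the objective function is arbitrary

Here the decision space may depend on $n$. Given a distribution $\Pi$ on the parameter space, write $P_\Pi$ for the joint law of $(\theta,\mathbb X_n)$, and put
$$\pi_n(x)=P_\Pi(x\in\mathfrak A_n(\theta)\mid\mathbb X_n).$$
Maximizing a function of this kind is the idea behind the maximum probability estimators of Weiss and Wolfowitz (1967). We use the whole order that it induces.

**Definition 3.1.** The *discordance* of $\psi_n$ under $\Pi$ is
$$\Delta_n(\Pi)=E_\Pi\sup\{\pi_n(y)-\pi_n(x):\psi_n(x)\le\psi_n(y)\}.$$

**Theorem 3.1 (Exact Comparison Theorem).** *For every $n$ and $\Pi$, the infimum of $\int g_n\,d\Pi$ over all ordered pairs is $-\Delta_n(\Pi)$.*

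*Proof.* Conditioning on the sample gives $\int g_n\,d\Pi=E_\Pi[\pi_n(\xi_n)-\pi_n(\eta_n)]\ge-\Delta_n(\Pi)$.

For the converse we use measurable selection (Bertsekas and Shreve 1978, Propositions 7.47 and 7.50). The supremum of a bounded Borel function over the nonempty sections of a Borel set is universally measurable, and is attained within any $\epsilon>0$ by a universally measurable selection. Apply this to the set $\{\psi_n(x)\le\psi_n(y)\}$. The selected pair is Borel outside a Borel null set, on which we give both statistics the same constant value. ∎

**Corollary 3.1.** *Fix $P$ and disjoint nonempty sets $\mathfrak A,\mathfrak B$, possibly depending on $n$. Then (2) holds for all ordered pairs that lie in $\mathfrak A\cup\mathfrak B$ with probability tending to one if and only if*
$$P\big(\psi_n(y)<\psi_n(x)\text{ for all }y\in\mathfrak A,\ x\in\mathfrak B\big)\to1.\tag{3}$$

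*Proof.* Changing a pair on an event of vanishing probability, we may take $\mathfrak A\cup\mathfrak B$ as the decision space. Let $\Pi$ be a point mass. Then $\pi_n$ is the indicator of $\mathfrak A$, and $1-\Delta_n(\Pi)$ is the probability in (3). ∎

Conditions (1) and (3) differ only when the supremum and infimum are equal. To go substantially beyond (1), one must therefore average in some way or restrict the statistics.

### 3.2 When the objective function is an empirical risk

Let $X_1,\dots,X_n$ be i.i.d. with density $f(\cdot,\theta)$ with respect to $\mu$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^q$. For decisions $x\in\mathfrak D\subset\mathbb R^d$, define
$$\psi_n(x)=\sum_{i=1}^n\rho(X_i,x),\qquad s(x,\theta)=E_\theta\rho(X_1,x),\qquad e(x,\theta)=s(x,\theta)-\inf_ys(y,\theta),$$
all assumed finite. For positive $\delta_n\to0$, the good decisions are
$$\mathfrak A_n(\theta)=\{x:e(x,\theta)\le\delta_n\}.\tag{4}$$
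All other decisions are bad, so there is no gap.

Fix $\theta_0$. Write $\theta_h=\theta_0+h/\sqrt n$, and let $P^h$ and $E^h$ refer to $\theta_h$. The first three assumptions are of the kind used to prove asymptotic normality of the global solution.

**Assumption 3.1.** The model is differentiable in quadratic mean at $\theta_0$, with score $\ell$ and nonsingular information matrix $J$.

**Assumption 3.2.** For an interior point $x_0$ of $\mathfrak D$ and a positive definite $H$,
$$s(x,\theta_0)=s(x_0,\theta_0)+\tfrac12(x-x_0)'H(x-x_0)+o(|x-x_0|^2).$$
For each $\epsilon>0$ there is $\kappa>0$ such that $\inf_{|x-x_0|\ge\epsilon}s(x,\theta)\ge s(x_0,\theta)+\kappa$ for all $\theta$ near $\theta_0$, and
$$P^0\Big(\inf_{|x-x_0|\ge\epsilon}\psi_n(x)\ge\psi_n(x_0)+n\kappa\Big)\to1.$$

**Assumption 3.3.** On a closed ball $U\subset\mathfrak D$ centered at $x_0$,
$$\rho(z,x)-\rho(z,x_0)=(x-x_0)'\int_0^1\dot\rho\big(z,x_0+t(x-x_0)\big)\,dt.$$
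The class $\{\dot\rho(\cdot,x):x\in U\}$ is $P^0$-Donsker, and has an envelope $M$ with $E_\theta M^2$ bounded near $\theta_0$. The map $x\mapsto\dot\rho(\cdot,x)$ is continuous at $x_0$ in $L^2(P^0)$.

These assumptions imply $E^0\dot\rho(X_1,x_0)=0$. Let $V$ be the covariance matrix of $\dot\rho(X_1,x_0)$, and put
$$\varphi=-H^{-1/2}\dot\rho(\cdot,x_0),\quad B=E^0\varphi\ell',\quad \Sigma=BJ^{-1}B',\quad \Gamma=\operatorname{Cov}(\varphi-BJ^{-1}\ell).$$
Then $\Sigma+\Gamma=H^{-1/2}VH^{-1/2}$ is the standardized asymptotic covariance of the global solution. The matrix $\Sigma$ is the information bound, and $\Gamma$ is the excess over it.

**Assumption 3.4.** $\Sigma$ is nonsingular.

**Definition 3.2.** The objective function is *concordant* at $\theta_0$ if $\Gamma=0$ and $\Sigma=cI$ for some $c>0$. Equivalently, $\dot\rho(\cdot,x_0)$ is almost surely a linear function of the score, and $V=cH$.

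The equation $V=cH$ is, up to scale, the generalized information equality of Chernozhukov and Hong (2003).

Let $Z\sim N(0,\Sigma)$ and $W\sim N(0,\Gamma)$ be independent. For real $r$, define
$$p_r(u)=P(|u+Z|\le r),\qquad \omega_r(w)=\sup_{|u|\le|v|}[p_r(w+v)-p_r(w+u)],\qquad D(r)=E\,\omega_r(W).$$
The function $D$ will be the limit of the discordance. We first determine when it vanishes.

**Lemma 3.1.** *Let $\Sigma$ be nonsingular.*

*(i) There is a constant $L$ such that $|p_r(u)-p_{\tilde r}(\tilde u)|\le L(|r-\tilde r|+|u-\tilde u|)$.*

*(ii) Let $A$ be bounded with positive volume, and let $p(u)=P(u+Z\in A)$. If concordance fails, there are $w$ in the support of $W$ and $|u|<|v|$ with $p(w+u)<p(w+v)$.*

*(iii) Under concordance, $D\equiv0$. Otherwise $\inf_{r\ge r_0}D(r)>0$ for every $r_0>0$.*

*Proof.* (i) Put $y=u+Z$, and split the event $r<|y|\le r+\epsilon$ according to which $|y_i|$ is largest. Where $|y_i|$ is largest, $|y|$ increases in $|y_i|$ at rate at least $d^{-1/2}$. Given the other coordinates, $y_i$ is thus confined to a set of length at most $2\sqrt d\,\epsilon$. Its conditional density is bounded in terms of $\Sigma$. This proves the bound in $r$, and the triangle inequality gives the bound in $u$.

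(ii) Suppose no such points exist. By continuity, $p$ is spherically symmetric about every $w$ in the support of $W$. Now $p/\operatorname{vol}(A)$ is the density of $\upsilon-Z$, where $\upsilon$ is uniform on $A$ and independent of $Z$. Every center of symmetry equals the mean of this law. So the support of $W$ is a single point, which means $\Gamma=0$ and $w=0$. For unit vectors $a$, symmetry then shows that
$$\log Ee^{ta'(\upsilon-Z)}=\tfrac12t^2a'\Sigma a+O(t)$$
does not depend on $a$. Letting $t\to\infty$ gives $\Sigma=cI$, a contradiction.

(iii) Under concordance, $W=0$ and $p_r(u)$ depends only on $|u|$. Taking $u$ on the first axis and conditioning on the other coordinates shows that $p_r$ decreases in $|u|$, strictly if $r>0$. Hence $D\equiv0$.

Otherwise, (i) and (ii) show that $D$ is continuous and positive on $(0,\infty)$. For a unit vector $a$ and real $t$,
$$p_r(w+(r-t)a)\to\Phi\big((t-a'w)/\sqrt{a'\Sigma a}\big)\quad\text{as }r\to\infty.$$
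Unless $w=0$ and $\Sigma=cI$, this limit varies with $a$ for some $t$. Thus $\liminf_{r\to\infty}\omega_r(W)>0$ almost surely, and Fatou's lemma gives $\liminf_{r\to\infty}D(r)>0$. ∎

Next put
$$Y_n=n^{-1/2}\sum_i\varphi(X_i),\qquad S_n=n^{-1/2}\sum_iJ^{-1}\ell(X_i),\qquad W_n=Y_n-BS_n.$$
We use the following consequences of Assumption 3.1 (van der Vaart 1998, Theorem 7.2 and Examples 6.5 and 6.7). If $h_n\to h$, then $P^{h_n}$ and $P^0$ are mutually contiguous, with log-likelihood ratio $h'JS_n-\frac12h'Jh+o_{P^0}(1)$. Under $P^{h_n}$,
$$(S_n,W_n)\Rightarrow(h+\zeta,W),\tag{5}$$
where $\zeta\sim N(0,J^{-1})$ is independent of $W$. Note that $B\zeta$ has the law of $Z$.

The usual quadratic approximation of $\psi_n$ is too inaccurate when $\delta_n\to0$ slowly. We therefore use coordinates in which the excess risk is exactly quadratic. Define
$$R_n(x,\theta)=\sqrt{2n\,e(x,\theta)},\qquad G_n(x)=\sqrt{2\big(\psi_n(x)-\inf\psi_n\big)},$$
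$$T_n(x)=R_n(x,\theta_0)\,\frac{H^{1/2}(x-x_0)}{|H^{1/2}(x-x_0)|},\qquad T_n(x_0)=0.$$
Along each ray from $x_0$ in $U$, the function $e(\cdot,\theta_0)$ is continuous. It is also bounded away from zero on the boundary of $U$. Hence, for some $\kappa_0>0$,
$$T_n(\mathfrak D)\supset\{t:|t|\le\kappa_0\sqrt n\}.\tag{6}$$

**Lemma 3.2.** *Under Assumptions 3.1–3.3, if $0\le b_n=o(\sqrt n)$ and $K<\infty$, then*
$$\sup_{x\in\mathfrak D}\big|G_n(x)\wedge b_n-|T_n(x)-Y_n|\wedge b_n\big|=o_{P^0}(1),\tag{7}$$
$$\sup_{|h|\le K}\ \sup_{x\in\mathfrak D}\big|R_n(x,\theta_h)\wedge b_n-|T_n(x)-Bh|\wedge b_n\big|\to0.\tag{8}$$

*Proof.* We treat together the two cases
$$Q(x)=2[\psi_n(x)-\psi_n(x_0)],\ \ y=Y_n,\qquad\text{and}\qquad Q(x)=2n[s(x,\theta_h)-s(x_0,\theta_h)],\ \ y=Bh.$$
Statements hold in probability in the first case, and uniformly in $|h|\le K$ in the second.

By Assumption 3.2, outside any fixed neighborhood of $x_0$, both $Q(x)$ and $|T_n(x)-y|^2$ eventually exceed a positive multiple of $n$. Choose $\epsilon_n\to0$ so slowly that both exceed $b_n^2$ outside $U_n=\{|x-x_0|\le\epsilon_n\}$. Since $Q(x_0)=0$, only $U_n$ matters in (7), (8) and $\inf Q$. Uniformly on $U_n$,
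$$\sqrt nH^{1/2}(x-x_0)=(1+o(1))\,T_n(x).\tag{9}$$

By Assumption 3.3,
$$Q(x)=|T_n(x)|^2+2\sqrt n(x-x_0)'\int_0^1\gamma_n\big(x_0+t(x-x_0)\big)\,dt.\tag{10}$$
In the first case $\gamma_n(x)=n^{-1/2}\sum_i[\dot\rho(X_i,x)-E^0\dot\rho(X_1,x)]$. In the second case $\gamma_n(x)=\sqrt n(E^h-E^0)\dot\rho(X_1,x)$. We claim that $\gamma_n=-H^{1/2}y+o(1)$ uniformly on $U_n$. In the first case this is the asymptotic equicontinuity of a Donsker class.

In the second case, write $a_h=\sqrt{f(\cdot,\theta_h)}$, so that
$$\sqrt n(a_h^2-a_0^2)-h'\ell a_0^2=\big[\sqrt n(a_h-a_0)-\tfrac12h'\ell a_0\big](a_h+a_0)+\tfrac12h'\ell a_0(a_h-a_0).$$
Multiply by $M$ and take $L^1(\mu)$ norms. The first term tends to zero by Assumption 3.1 and the Cauchy–Schwarz inequality. For every $t>0$, the second is at most
$$t\,\|h'\ell a_0\|_2\,\|a_h-a_0\|_2+\|h'\ell a_01_{M>t}\|_2\,\|M(a_h-a_0)\|_2.$$
This vanishes as $n\to\infty$ and then $t\to\infty$. So $\gamma_n(x)=E^0[\dot\rho(X_1,x)\ell']h+o(1)$, and $L^2$ continuity proves the claim.

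Put $t(x)=|T_n(x)-y|$. Since $y=O(1)$, equations (9) and (10) give
$$\big|Q(x)+|y|^2-t(x)^2\big|\le\alpha\,(1+t(x))\quad\text{on }U_n,$$
where $\alpha=o(1)$. By (6), $t$ vanishes at some point, which must lie in $U_n$. Therefore $|\inf Q+|y|^2|\le\alpha+\alpha^2/4$. For $\alpha\le1$ it follows that $|Q-\inf Q-t^2|\le3\alpha(1+t)$ on $U_n$. Considering $t\le1$ and $t>1$ separately, we obtain
$$\big|\sqrt{Q-\inf Q}-t\big|\le\max(\sqrt{6\alpha},6\alpha)\quad\text{on }U_n.\qquad∎$$

Let $C\subset\mathbb R^q$ be an axis-parallel cube that contains the origin and has side between $K$ and $2K$. Let $\Pi=\Pi_{n,K}$ be the law of $\theta_h$ when $h$ is uniform on $C$. We write $a\approx b$ when
$$\lim_{K\to\infty}\limsup_{n\to\infty}\,\sup|a-b|=0,$$
where the supremum is over all such cubes and all statistics that appear. Averaging over growing local neighborhoods is a standard device of Hájek and Le Cam, and the next lemma is a form of it.

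**Lemma 3.3.** *Under Assumptions 3.1–3.4, for real $r_n=o(\sqrt n)$ and arbitrary statistics $\xi_n$,*
$$P_\Pi\big(R_n(\xi_n,\theta)\le r_n\big)\approx E_\Pi\,p_{r_n}\big(T_n(\xi_n)-BS_n\big).$$

*Proof.* Let $\zeta$ be independent of $(h,\mathbb X_n)$. We first show that, uniformly over measurable $\phi_n$ with values in $[0,1]$,
$$E_\Pi\phi_n(\mathbb X_n,h)\approx E_\Pi\phi_n(\mathbb X_n,S_n-\zeta).\tag{11}$$
Fix $K$. By passing to subsequences, we may assume that the cubes $C_n$ converge to a cube $C$. Put $\Lambda_n(h)=\exp(h'JS_n-\frac12h'Jh)$, which is bounded on $\{|S_n|\le t\}$. Along any bounded sequence of $h$, contiguity makes the likelihood ratios uniformly integrable and the singular parts negligible. Hence $P_\Pi$ is within $P_\Pi(|S_n|>t)+o(1)$, in total variation norm, of the measure
$$1\{|S_n|\le t\}\,\Lambda_n(h)\,dP^0\ \frac{1_{C_n}(h)\,dh}{\operatorname{vol}(C_n)}.$$
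Under this measure, given the sample, $h$ has the law of $S_n-\zeta$ conditioned to lie in $C_n$. The conditioning changes the expectation of $\phi_n$ by at most $P(S_n-\zeta\notin C_n\mid\mathbb X_n)$. So the two sides of (11) differ by at most
$$P_\Pi(S_n-\zeta\notin C_n)+2P_\Pi(|S_n|>t)+o(1).$$
Let $n\to\infty$ and then $t\to\infty$. With $\zeta^*$ an independent copy of $\zeta$, (5) leaves the bound
$$P(h+\zeta^*-\zeta\notin C)\le E\|\zeta^*-\zeta\|_1/K.$$
This proves (11).

Now fix $0<\epsilon<1$ and use (8) with $b_n=|r_n|+1$. For large $n$, the event $\{R_n(\xi_n,\theta_h)\le r_n\}$ lies between the two events $\{|T_n(\xi_n)-Bh|\le r_n\pm\epsilon\}$. Apply (11) to their indicators, use Lemma 3.1(i), and let $\epsilon\to0$. ∎

**Theorem 3.2 (Comparison Theorem without Separation).** *Suppose Assumptions 3.1–3.4 hold. Let $\delta_n\to0$ in (4), and put $r_n=\sqrt{2n\delta_n}$.*

*(i) The largest violation of BSP over all ordered pairs satisfies*
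$$\Delta_n(\Pi_{n,K})\approx D(r_n).$$

*(ii) Concordance implies $\Delta_n(\Pi_{n,K})\approx0$. If $\liminf n\delta_n>0$, the converse also holds.*

*(iii) If $\liminf n\delta_n>0$, the probabilities in (1) and (3), for $\mathfrak A_n(\theta_0)$ and its complement, tend to zero under $P^0$.*

*Proof.* Put $u_n(x)=T_n(x)-Y_n$, so that $T_n(x)-BS_n=W_n+u_n(x)$. Theorem 3.1, Lemma 3.3 and a second use of measurable selection give $\Delta_n(\Pi)\approx E_\Pi\hat\omega_n$, where
$$\hat\omega_n=\sup\big\{p_{r_n}(W_n+u_n(y))-p_{r_n}(W_n+u_n(x)):\psi_n(x)\le\psi_n(y)\big\}.$$
We compare $\hat\omega_n$ with $\omega_{r_n}(W_n)$. Both are nonnegative.

Take $b_n=r_n+n^{1/4}$, and let $\alpha_n$ be $1/n$ plus the supremum in (7). With probability tending to one, $\inf\psi_n$ is finite, $3\alpha_n<1$, and by (6) the range of $u_n$ contains $\{|u|\le b_n\}$. We work on this event. Since $W_n$ is tight,
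$$\beta_n=\sup_{|v|\ge b_n-1}p_{r_n}(W_n+v)=o_{P^0}(1).$$
Pairs with $|u_n(y)|\ge b_n-1$, or with $|v|\ge b_n-1$, contribute at most $\beta_n$ to the respective suprema.

Suppose $\psi_n(x)\le\psi_n(y)$ and $|u_n(y)|<b_n-1$. Then (7) gives $|u_n(x)|\le|u_n(y)|+2\alpha_n$. Shortening $u_n(x)$ by at most $2\alpha_n$ produces a pair allowed in $\omega_{r_n}(W_n)$.

Conversely, suppose $|u|\le|v|<b_n-1$. Lengthen $v$ by $3\alpha_n$ to obtain $v^*$, and choose $x,y$ with $u_n(x)=u$ and $u_n(y)=v^*$. Then (7) gives $G_n(x)<G_n(y)$, so $(x,y)$ is allowed in $\hat\omega_n$. By Lemma 3.1(i),
$$|\hat\omega_n-\omega_{r_n}(W_n)|\le3L\alpha_n+\beta_n.$$
By contiguity, the right side also tends to zero in $P_\Pi$-probability for each fixed $K$. The functions $\omega_r$ are uniformly bounded and uniformly Lipschitz, and $W_n\Rightarrow W$ under $P_\Pi$ by (5). Hence $E_\Pi\hat\omega_n-D(r_n)\to0$. This proves (i), and (ii) follows from Lemma 3.1(iii).

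For (iii), let $a=Y_n/|Y_n|$. Choose $x,y$ with $T_n(y)=-r_na$ and $T_n(x)=(r_n+1/n)a$. Then $y$ is good, $x$ is bad, and
$$|u_n(y)|-|u_n(x)|\ge2\min(r_n,|Y_n|)-1/n.$$
The normal limit of $Y_n$ is nonsingular. So, with probability tending to one, this difference exceeds $2\alpha_n$ and both norms are below $b_n$. Then (7) gives $\psi_n(x)<\psi_n(y)$. ∎

Under concordance, the optimization error of a solution determines the law of its statistical error. Let $F_d(\cdot\,;\lambda)$ be the chi-square distribution function with $d$ degrees of freedom and noncentrality $\lambda$.

**Corollary 3.2.** *Under the conditions of Theorem 3.2 and concordance, arbitrary statistics satisfy*
$$P_\Pi\big(e(\xi_n,\theta)\le\delta_n\big)\approx E_\Pi F_d\Big(\frac{2n\delta_n}{c};\ \frac{2[\psi_n(\xi_n)-\inf\psi_n]}{c}\Big).$$

*Proof.* Here $p_r(u)=F_d(r^2/c;|u|^2/c)$, and $BS_n=Y_n$ with $P_\Pi$-probability tending to one. In Lemma 3.3, truncating $|T_n(\xi_n)-Y_n|$ at $r_n+n^{1/4}$ changes the integrand by $o(1)$. The same is true with $G_n(\xi_n)$ in its place. Now apply (7), contiguity and Lemma 3.1(i). ∎

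**Remark 3.1.** The comparison therefore does not need an ordered pair. It is enough that $\psi_n(\xi_n)-\inf\psi_n$ be stochastically smaller than $\psi_n(\eta_n)-\inf\psi_n$ under $P_\Pi$.

### 3.3 When the parameter is fixed

We now remove the average over $\theta$. Following Hájek (1970), call $\xi_n$ *regular* at $\theta_0$ if, for every $h$, the vector $\sqrt nH^{1/2}(\xi_n-x_0)-Bh$ converges in law under $P^h$ to a limit free of $h$.

**Theorem 3.3 (Pointwise Comparison Theorem).** *Under Assumptions 3.1–3.4, the following are equivalent.*

*(a) The objective function is concordant at $\theta_0$.*

*(b) Every ordered pair of regular sequences satisfies*
$$\liminf_{n\to\infty}\ \inf_{\delta>0}\big[P^0(e(\xi_n,\theta_0)\le\delta)-P^0(e(\eta_n,\theta_0)\le\delta)\big]\ge0.$$

*(c) For some bounded set $A$ with positive volume and null boundary, every ordered pair of regular sequences satisfies (2) under $P^0$ with $\mathfrak A=x_0+A/\sqrt n$.*

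*Proof.* Let $\xi_n$ be regular. By (8) and (9), $R_n(\xi_n,\theta_h)$ and $|\sqrt nH^{1/2}(\xi_n-x_0)-Bh|$ have a common limiting distribution function $F_\xi$ under $P^h$, free of $h$. Take $C=[0,K]^q$. At continuity points $r$ of $F_\xi$, dominated convergence gives
$$P_\Pi(R_n(\xi_n,\theta)\le r)\to F_\xi(r)\quad\text{for every }K.$$
By Lemmas 3.3 and 3.1(i), $F_\xi$ is $L$-Lipschitz on its continuity points. Being monotone, it is continuous everywhere.

Assume (a). Theorems 3.1 and 3.2, with $\delta_n=r^2/(2n)$, give $F_\xi(r)\ge F_\eta(r)$ for all $r>0$. Convergence to a continuous distribution function is uniform, so (b) follows. Next, (b) implies $F_\xi(1)\ge F_\eta(1)$, which is (c) with $A=\{a:a'Ha\le1\}$.

Finally, suppose (a) fails, and let $A$ be any bounded set with positive volume and null boundary. Apply Lemma 3.1(ii) to $H^{1/2}A$ to obtain $w,u,v$. Choose an open ball $O$ about $w$ on which $p(\cdot+u)<p(\cdot+v)$ and for which $P(W\in\partial O)=0$. Define
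$$\xi_n=x_0+(nH)^{-1/2}\big(Y_n+u1_{W_n\in O}\big),\qquad \eta_n=x_0+(nH)^{-1/2}\big(Y_n+v1_{W_n\in O}\big).$$
Since $|u|<|v|$, (7) and (9) show that these lie in $\mathfrak D$ and are ordered with probability tending to one. Set both equal to $x_0$ otherwise. By (5) and contiguity they are regular, and the difference in (2) tends to
$$E\big[(p(W+u)-p(W+v))1_{W\in O}\big]<0.$$
Thus (c) fails. ∎

Part (c) shows that, without concordance, changing the shape of the good set does not restore BSP.

We next drop regularity. Example 2.3 rules out limits and arithmetic means in $n$, but logarithmic means work. Almost everywhere bounds on the scale $\log N$ are known for cumulative Kullback–Leibler risk (Rissanen 1986; Barron and Hengartner 1998). Our tool is a martingale argument across dyadic scales, similar to the local entropy averages of Hochman and Shmerkin (2012).

Let $\mathcal E_j$ replace a function on $\mathbb R^q$ by its averages over the dyadic cubes of side $2^{-j}$. Define $j(n)$ by $4^{j(n)}\le n<4^{j(n)+1}$.

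**Lemma 3.4.** *For measurable $\phi_n:\mathbb R^q\to[-1,1]$ and each integer $m\ge1$,*
$$\frac1{\log N}\sum_{n\le N}\frac{\mathcal E_{j(n)+m}\phi_n-\mathcal E_{j(n)-m}\phi_n}{n}\to0\quad\text{almost everywhere}.$$

*Proof.* Work on a unit dyadic cube with Lebesgue measure. Put $a_j=\sum_{j(n)=j}\phi_n/n$, so that $|a_j|\le3$. The $j$th block of the sum is
$$\sum_{k=1-m}^{m}(\mathcal E_{j+k}-\mathcal E_{j+k-1})a_j.$$
For each $k$, these terms are bounded martingale differences in $j\ge m$. Their arithmetic means tend to zero almost everywhere by the martingale strong law. There are $\log_4N+O(1)$ blocks, and the last incomplete one is bounded. ∎

**Theorem 3.4 (Almost Everywhere Comparison Theorem).** *Suppose Assumptions 3.1–3.3 and concordance hold at almost every point of $\Theta$. Let $\delta_n\to0$ in (4), and let $(\xi_n,\eta_n)$ be arbitrary ordered pairs.*

*(i) For every distribution $\Pi$ on $\Theta$ with a Lebesgue density, $\liminf_n\int g_n\,d\Pi\ge0$.*

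*(ii) For almost every $\theta$,*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{g_n(\theta)}n\ge0.$$
*In particular, (2) holds at almost every $\theta$ at which $g_n(\theta)$ converges.*

*Proof.* For $0\le\epsilon<1$, put
$$g_n^\epsilon(\theta)=P_\theta\big(R_n(\xi_n,\theta)\le r_n-\epsilon\big)-P_\theta\big(R_n(\eta_n,\theta)\le r_n+\epsilon\big),$$
and set it to zero outside $\Theta$. Thus $g_n^0=g_n$. Fix a point $\theta_0$ where the hypotheses hold. In the coordinate $h$, the dyadic cube of level $j(n)-m$ that contains $\theta_0$ has side in $[2^m,2^{m+1})$. Theorems 3.1 and 3.2, with Lemmas 3.3 and 3.1(i), give
$$\liminf_{m\to\infty}\liminf_{n\to\infty}\mathcal E_{j(n)-m}g_n^\epsilon(\theta_0)\ge-2L\epsilon,\tag{12}$$
where $L$ depends on $\theta_0$.

(i) Let $\nu$ be the density of $\Pi$. Since $\mathcal E_j\nu\to\nu$ in $L^1$, for each $m$ we have
$$\int(g_n-\mathcal E_{j(n)-m}g_n)\,\nu=\int g_n\,(\nu-\mathcal E_{j(n)-m}\nu)\to0.$$
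Apply Fatou's lemma in $n$ and then in $m$, and use (12) with $\epsilon=0$.

(ii) Let $\epsilon>0$. On the cube of level $j(n)+m$ that contains $\theta_0$, we have $|h|\le2^{1-m}\sqrt q$. The Hellinger bound for product measures gives, uniformly in these $h$,
$$\sup_E|P^h(E)-P^0(E)|\le\tfrac12\sqrt{h'Jh}+o(1).$$
For large $m$, this is eventually at most $\epsilon$, and $|Bh|\le\epsilon/2$ on the cube. By (8) with $b_n=r_n+1$, for large $n$ and all $x$,
$$R_n(x,\theta_h)\le r_n-\epsilon\ \Longrightarrow\ R_n(x,\theta_0)\le r_n\ \Longrightarrow\ R_n(x,\theta_h)\le r_n+\epsilon.$$
Hence $g_n(\theta_0)\ge g_n^\epsilon(\theta_h)-2\epsilon$ on the cube, and so
$$g_n(\theta_0)\ge\mathcal E_{j(n)+m}g_n^\epsilon(\theta_0)-2\epsilon.$$
Exclude the null sets of Lemma 3.4 for $\phi_n=g_n^\epsilon$, all rational $\epsilon$ and all $m$. At the remaining points, the lower limit in (ii) is at least
$$\liminf_{n\to\infty}\mathcal E_{j(n)-m}g_n^\epsilon(\theta_0)-2\epsilon$$
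for all large $m$. Let $m\to\infty$, use (12), and let $\epsilon\to0$. ∎

## 4 Greater likelihood principle

Take $\mathfrak D=\Theta$ and $\rho(z,x)=-\log f(z,x)$. Then $x_0=\theta_0$, and (4) is the Kullback–Leibler ball used by Xiong (2014a), now with shrinking radius.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, the negative log-likelihood is concordant with $c=1$. Hence it satisfies BSP in the senses of Theorems 3.2(ii) and 3.3(b). If the assumptions hold almost everywhere, Theorem 3.4 applies as well.*

*Proof.* For a vector $a$, consider $t^{-1}[\rho(X_1,\theta_0+ta)-\rho(X_1,\theta_0)]$ as $t\to0$. In probability, it tends to $a'\dot\rho(X_1,\theta_0)$ by Assumption 3.3, and to $-a'\ell(X_1)$ by Assumption 3.1. Thus $\dot\rho(\cdot,\theta_0)=-\ell$ almost surely, $V=J$ and $B=H^{-1/2}J$.

Since $e(\theta_h,\theta_h)=0$, (8) gives $T_n(\theta_h)\to Bh$. By (9), $T_n(\theta_h)\to H^{1/2}h$. Therefore $H=J=V$. ∎

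By Example 2.2, the requirement $\delta_n\to0$ in Theorems 3.2 and 3.4 cannot be dropped, even for the likelihood.

We can also compute the gain from keeping the best of several estimators. Let $\eta_n^{(1)},\dots,\eta_n^{(l)}$ be regular and asymptotically linear, and let $\xi_n$ be one with greatest likelihood. Let $(U_1,\dots,U_l)$ be the joint normal limit of the vectors $\sqrt nJ^{1/2}(\eta_n^{(k)}-\theta_0)-Y_n$.

**Corollary 4.1.** *Suppose Assumptions 3.1–3.3 hold and the $|U_k|$ are almost surely distinct. For $t>0$,*
$$P^0\big(2n\,e(\xi_n,\theta_0)\le t\big)\to EF_q\big(t;\min_k|U_k|^2\big).$$
*The corresponding limit for $\eta_n^{(k)}$ is $EF_q(t;|U_k|^2)$. It is strictly smaller unless $|U_k|$ is almost surely the minimum.*

*Proof.* By regularity and Le Cam's third lemma, the influence function defining each $U_k$ is uncorrelated with $\ell$. So $(U_1,\dots,U_l)$ is independent of the limit $Z\sim N(0,I)$ of $Y_n$. By (7) and (9), $T_n(\xi_n)\Rightarrow Z+U_{k^*}$, where $k^*$ minimizes $|U_k|$. Condition on the $U_k$, and use that $F_q(t;\lambda)$ strictly decreases in $\lambda$. ∎

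**Remark 4.1.** Table 1 of Xiong (2014a) compares the median, a trimmed mean and the better of the two in normal, $t_5$ and Cauchy location models. The better one wins in every entry, which separation cannot explain because all three are $\sqrt n$-consistent.

These models satisfy our assumptions. Their scores are Lipschitz, which gives Assumption 3.3, and the argument of Wald (1949) gives the global part of Assumption 3.2. The influence function of the median has a jump, that of the trimmed mean has corners, and the score is smooth. So $(U_1,U_2)$ is nonsingular, and Corollary 4.1 shows that the limit law of the better estimator is strictly more concentrated than both.

## 5 Better solutions under other objective functions

For a scalar decision, the equation $V=cH$ is automatic. BSP is then equivalent to efficiency, and its failure has a closed form. Write $\mathrm{eff}=\Sigma/(\Sigma+\Gamma)$ for the asymptotic efficiency of the global solution.

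**Theorem 5.1.** *Suppose $d=1$ and Assumptions 3.1–3.4 hold. If $\delta_n\to0$ and $n\delta_n\to\infty$, then*
$$\Delta_n(\Pi_{n,K})\approx\frac2\pi\arccos\sqrt{\mathrm{eff}}.$$

*Proof.* Put $\sigma=\sqrt\Sigma$. As $r\to\infty$, $p_r(u)=\Phi((r-|u|)/\sigma)+o(1)$ uniformly in $u$. If $|u|\le|v|$, then $|w+u|\le|w+v|+2|w|$. Hence
$$\omega_r(w)\le2\Phi(|w|/\sigma)-1+o(1).$$
The choice $u=-v=r\operatorname{sign}(w)$ attains this bound in the limit. By dominated convergence,
$$D(r)\to P(|Z|\le|W|)=\frac2\pi\arctan\sqrt{\Gamma/\Sigma}=\frac2\pi\arccos\sqrt{\mathrm{eff}}.$$
Now apply Theorem 3.2(i). ∎

**Example 5.1.** For least absolute deviations in the model $N(\theta,1)$, we have $\dot\rho(z,x)=\operatorname{sign}(x-z)$ and $\mathrm{eff}=2/\pi$. The probability that the better solution is good can be lower than that of the worse one by about $0.41$. For the likelihood the corresponding number is zero.

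**Example 5.2.** In higher dimensions, efficiency is not enough. Let $X_i\sim N(\theta,\operatorname{diag}(1,4))$ and $\rho(z,x)=|z-x|^2/2$. The global solution is the maximum likelihood estimator $\bar X$, but $H=I$ and $V=\operatorname{diag}(1,4)$. By Theorem 3.3, BSP fails for every shape $A$ in part (c), although it holds for the likelihood. Thus two objective functions with the same minimizer can differ in whether they satisfy BSP.

## 6 Discussion

### 6.1 Summary

Up to ties, strong separation is the condition that the discordance vanish asymptotically under a point mass. For regular empirical risks it fails at the accuracy where estimators differ. At that accuracy BSP is governed by two identities: the gradient must be linear in the score, and its covariance must be proportional to the Hessian. When they hold, the optimization gap acts as a noncentrality parameter for the excess risk. When they fail, $D$ gives the exact size of the worst violation.

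### 6.2 Limitations of this paper

Theorem 3.1 holds for any decision space, but we have evaluated the discordance only for i.i.d. data, fixed dimension and an interior optimum. We give no rate of convergence. The pairs that prove necessity are worst cases built around $\theta_0$, so a particular algorithm may obey BSP without concordance.

### 6.3 Future directions

It remains to find how fast the dimension may grow in Theorem 3.2, and to evaluate the discordance for best subsample selection. Another question is which models satisfy BSP at a fixed tolerance. Example 2.1 shows that the normal location model does for equivariant estimators, and Example 2.2 shows that an exponential family need not.
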